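# Rare alignable samples set the minimax rate of orbit recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal in $\mathbb R^d$ is observed $n$ times, each time moved by an unknown element of a compact Lie group and corrupted by Gaussian noise of variance $\sigma^2$. We determine the minimax risk, up to constant factors, at the noise levels that lie between the range of low-order moment methods and the range where typical samples can be aligned. For generic bandlimited signals the risk is $d\sigma^2/(np)$. Here $p$ is an explicit one-dimensional Gaussian integral, which measures a rare subpopulation of samples whose noise happens to reveal their group element. For continuous multi-reference alignment with $K$ frequencies, this closes the window left open by Dou, Fan and Zhou. Unknown rotations cost only a constant factor exactly when $\|\theta\|^2/\sigma^2\ge2\log K-O(\sqrt{\log K})$, and below this level the cost is given by a Rényi exponent. The same formula holds for rotations of three-dimensional volumes, where the threshold is $6\log K$.

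## 1 Introduction

Many learning problems present one object in many unknown poses: a waveform with a random delay, an image with a random offset, a molecule frozen in a random orientation. *Orbit recovery* is the task of estimating the object from such samples. Equivalently, it is the task of learning a Gaussian mixture whose centers form a group orbit. With known poses, averaging gives squared error $d\sigma^2/n$. We ask how much larger the error must be when the poses are hidden and the dimension is large.

The basic case is continuous multi-reference alignment, in which a periodic function with $K$ frequencies is rotated at random. Write $s=\|\theta\|^2/\sigma^2$. Dou, Fan and Zhou [1, Theorems 2.1 and 2.2] found the minimax risk over generic signals in two regimes. For $s\lesssim1$ it is of order $(K\sigma^2/n)\cdot K/s^2$, attained by bispectrum inversion. For $s\ge C\log K$, with an unspecified constant $C$, it is of order $K\sigma^2/n$, attained by maximum likelihood. They observed that the risk must change by a factor of about $K$ inside the window $1\ll s\lesssim\log K$, and they left the rate there undetermined.

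In this window the bispectrum discards most of the information. Moreover, for $s<(2-\epsilon)\log K$, a typical sample cannot be aligned even when $\theta$ is known. We show that the rate is set by the atypical samples.

A similar effect in Wang and Hu [2, Section 5] suggests a Rényi-type exponent. In multi-view planted matching, they mark objects with a probability given by a likelihood ratio. The marked objects form a polynomially small subpopulation that can block exact recovery, and this leads to a Rényi condition. In orbit recovery the roles are reversed: the marked samples are the informative ones, and their number is the effective sample size.

**Results.**

1. **One formula gives the rate.** For generic signals of bandwidth $K$ under a group of dimension $D$, the minimax risk is of order $d\sigma^2/(np)$, where
$$p=p(s)=\mathbb E\frac{W}{1+W},\qquad W=\frac{e^{\sqrt s\,\gamma+s/2}}{(K\sqrt s)^D},\qquad\gamma\sim N(0,1)\tag{1}$$
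(Theorem 3). No logarithmic factor is lost.
2. **The window in multi-reference alignment is closed.** The formula holds for all the signal classes of [1], so the rate is now known at every noise level (Theorem 5).
3. **Few samples are needed.** The upper bound holds once $np\gtrsim d\log s$. At the low-noise edge of the window, this lowers the requirement $n\gtrsim K^2$ of [1] to $n\gtrsim K\log\log K$.
4. **The group need not be abelian.** The formula also holds for volumes under $SO(3)$, the unprojected model of cryo-electron microscopy (Theorem 6).

**Techniques.** For the lower bound, we control the Fisher information by the probability that a posterior draw of the pose is correct. A marking argument shows that this probability is $O(p)$. For the upper bound, we weight each pose of each sample by a capped likelihood ratio and remove the low Hermite components of the weight. Averaging with these weights contracts a template toward the signal, with the noise of $np$ aligned samples.

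**Proofs.** Sections 3 and 4 contain the statements, and Appendices A–D contain complete proofs. No step relies on computation.

**Related work.** *Fixed dimension.* As $\sigma\to\infty$, rates are governed by the number of moments needed to identify the orbit [3, 4, 5]. Those results treat the dimension as a constant, so they do not see the window.

*High dimension.* The closest work is [1]. Inside the window, its upper bound (Theorem 4.1 there) is $(K\sigma^2/n)\cdot K/s$, which exceeds the true rate by a factor of up to $K/\log K$. It also gives an interpolating lower bound, with no matching upper bound in the window.

Romanov, Bendory and Ordentlich [6] study constant-accuracy estimation of a Gaussian random signal of length $L$ under cyclic shifts, with $s=\alpha\log L$. They locate a transition at $\alpha=2$ and prove a sample lower bound of order $L^{2-\alpha}$ for $\alpha<1$. They find a similar transition for mixtures with random centers [7]. Their estimator for $\alpha>2$ searches a net and then aligns and averages. Ours keeps this two-stage layout, but cannot rely on recovering the poses. Our results concern worst-case signals, continuous groups and the $1/n$ rate.

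*Soft covering.* The exponent of $p$ has the same form as the exponent at which the output of a random code approaches its mean distribution [8].

## 2 Model and notation

Let $G$ be a compact connected Lie group of dimension $D\ge1$, with Haar probability measure $dg$ and a bi-invariant metric. Write $|g|$ for the distance from $g$ to the identity. The group acts orthogonally on $\mathbb R^d$, and we observe
$$Y_i=g_i\theta+\sigma Z_i,\qquad i=1,\dots,n.$$
The $g_i$ are Haar distributed, the $Z_i$ are $N(0,I_d)$, all are independent, and $\sigma$ is known. For a compact invariant set $\Theta\not\ni0$, put $\operatorname{dist}(u,\theta)=\min_g\|u-g\theta\|$ and
$$\mathcal R_n=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta\operatorname{dist}(\hat\theta,\theta)^2,\qquad s_*=\min_{\theta\in\Theta}\frac{\|\theta\|^2}{\sigma^2},\qquad M_s=(K\sqrt s)^D.$$
Fix constants $c_0,C_0>0$ and an integer $m\ge2$.

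**Definition 1 (Regular class).** The class $\Theta$ is *regular at bandwidth* $K\ge1$ if the following hold for all $\theta,u\in\Theta$.

- (G1) Each element $X$ of the Lie algebra acts with operator norm at most $K|X|$.
- (G2) $\|\theta-g\theta\|\ge c_0\|\theta\|\min\{1,K|g|\}$ for all $g$.
- (G3) $\|u\|\le C_0\|\theta\|$, and $\int|\langle\theta,gu\rangle|^m\,dg\le C_0K^{-D}\|\theta\|^m\|u\|^m$.

Thus signals vary at scale $1/K$, have no approximate symmetry, and are nearly orthogonal in most relative poses. The lower bound also needs $\Theta$ to have enough free parameters.

**Definition 2 (Rich class).** The class $\Theta$ is *rich at scale* $\delta$ if there are an invariant subspace $V$ with orthogonal projection $P_V$, an integer $q\ge c_0d$, and a smooth map $\tau\mapsto\theta_\tau$ from $[-\delta,\delta]^q$ to $\Theta$, such that the following hold.

- (F1) For all $\tau,\tau'$, we have $\|\theta_\tau\|^2\le\sigma^2(s_*+1)$, $\theta_\tau-\theta_{\tau'}\in V$, and
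$$c_0\|\tau-\tau'\|\le\operatorname{dist}(\theta_\tau,\theta_{\tau'})\le\|\theta_\tau-\theta_{\tau'}\|\le\|\tau-\tau'\|.$$
- (F2) $d\ge c_0K^D$, and $\|\int f(g)\,gP_V\,dg\|_F^2\le C_0\,dK^{-D}\int f^2\,dg$ for all real $f\in L^2(G)$.

Constants $c,C$, and those implicit in $\asymp$, depend only on $G,m,c_0,C_0$ and may change between lines. A term $o(1)$ tends to zero as $s\to\infty$, uniformly in everything else.

## 3 The minimax rate

**Theorem 3 (Minimax rate).** There are constants $s_0,c,C$ with the following property. Let $\Theta$ be regular at bandwidth $K$, let $s_0\le s_*\le d$, and put $p=p(s_*)$.

(a) If $np\ge Cd\log s_*$, then $\mathcal R_n\le Cd\sigma^2/(np)$.

(b) If $\Theta$ is rich at scale $\sigma/\sqrt{np}$, then $\mathcal R_n\ge cd\sigma^2/(np)$.

The zero estimator has risk $O(s_*\sigma^2)$, so the formula cannot hold when $np\ll d/s_*$. Within the window, the sample-size condition in (a) is therefore necessary up to logarithmic factors.

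**Proposition 4 (Size of the subpopulation).** Let $s\ge1$ and $z=(\log M_s-s/2)/\sqrt s$. Then
$$\frac1{p(s)}\asymp\begin{cases}M_s\,e^{-s},&s\le\frac23\log M_s,\\[2pt] e^{z^2/2}\min\{1+z,\ 1+\sqrt s-z\},&\frac23\log M_s\le s\le2\log M_s,\\[2pt] 1,&s\ge2\log M_s.\end{cases}$$
In particular, if $s=\alpha D\log K$ with $\alpha>0$ fixed and $K\to\infty$, then $p=K^{-DE(\alpha)+o(1)}$, where
$$E(\alpha)=\max_{0\le\lambda\le1}\lambda\Big(1-\frac{(1+\lambda)\alpha}2\Big)=\begin{cases}1-\alpha,&\alpha\le2/3,\\(2-\alpha)^2/(8\alpha),&2/3\le\alpha\le2,\\0,&\alpha\ge2.\end{cases}$$

The quantity $(1+\lambda)s/2$ is the Rényi divergence of order $1+\lambda$ between an aligned sample and pure noise. The exponent compares it with the entropy $D\log K$ of the pose.

**Proof idea: lower bound.** The likelihood ratio of a sample against pure noise is an integral over poses. The poses near the true one contribute about $W$, and the others contribute about one. Mark the sample with probability equal to the first contribution, capped at one. The marking probability is $O(p)$, and it bounds the expected posterior mass near the true pose. A diffuse posterior has small high-frequency Fourier coefficients, and these coefficients control the score.

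**Proof idea: upper bound.** Given a template $u$, average $g^{-1}Y_i$ over samples and poses, with a weight that depends on $\langle Y_i,gu\rangle$. With the plain likelihood ratio as weight, the variance would be dominated by samples even rarer than the marked ones. We therefore cap the weight at the level where $W=1$. Removing its low Hermite components cancels the bias from distant poses. The weighted average then points from $u$ to $\theta$, up to a small relative error.

## 4 Two signal classes

**Continuous multi-reference alignment.** Let $K\ge2$, and let the angle $\varphi$ act on $\mathbb C^K=\mathbb R^{2K}$ by $\theta_k\mapsto e^{ik\varphi}\theta_k$. For $\beta\in[0,1/2)$ and $0<\underline c\le\bar c$, the class of [1] is
$$\Theta_\beta=\{\theta:\ \underline c\,k^{-\beta}\le|\theta_k|\le\bar c\,k^{-\beta}\text{ for }k=1,\dots,K\}.$$
Here $s_*=\underline c^2\sigma^{-2}\sum_{k\le K}k^{-2\beta}$.

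**Theorem 5 (Multi-reference alignment).** With constants depending only on $\beta,\underline c,\bar c$, if $s_0\le s_*\le2K$ and $n\,p(s_*)\ge CK\log s_*$, then
$$\mathcal R_n\asymp\frac{K\sigma^2}{n\,p(s_*)},$$
where $p$ is given by (1) with $D=1$.

Theorem 2.1 of [1] covers every bounded range of $s_*$, and Theorem 2.2 there covers $s_*\ge C\log K$. Together with Theorem 5, they give the rate for all $\sigma$. By Proposition 4, along a sequence with $K\to\infty$, the rate is $K\sigma^2/n$ if and only if $s_*\ge2\log K-O(\sqrt{\log K})$.

**Rotations of volumes.** Expand a volume on $L$ spherical shells in real spherical harmonics of degrees $1,\dots,K$. Then $\theta=(\theta_1,\dots,\theta_K)$ with $\theta_j\in\mathbb R^{(2j+1)\times L}$, and $d=LK(K+2)$. A rotation multiplies $\theta_j$ on the left by its Wigner matrix of degree $j$. For $0<\underline c<\bar c$, let $\Theta$ consist of the volumes for which all singular values of all the $\theta_j$ lie in $[\underline c,\bar c]$.

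**Theorem 6 (Three-dimensional rotations).** Let $K\ge2$ and $L\ge4K+2$, so that $s_*=\underline c^2K(K+2)/\sigma^2$. With constants depending only on $\underline c,\bar c$, if $s_0\le s_*\le d$ and $n\,p(s_*)\ge Cd(\log s_*+K/s_*)$, then
$$\mathcal R_n\asymp\frac{d\sigma^2}{n\,p(s_*)},$$
where $p$ is given by (1) with $D=3$.

## 5 Discussion

**Constants.** The bounds match up to constant factors. We have not determined the leading constant, or the risk at sample sizes below those in the theorems.

**Computation.** The refinement stage makes one pass over the data, but the initial search takes time exponential in $d$. We do not know whether a polynomial-time method can work at the same sample size.

**Other models.** The proofs use an orthogonal action and uniformly distributed poses. They do not cover tomographic projection, nearly symmetric signals, or $s_*<s_0$ for $SO(3)$.

## Appendix A. Preliminaries and proof of Proposition 4

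In Appendices A–C we rescale so that $\sigma=1$. Put $t=t(g)=K|g|$ and $\mathcal N=\{g:t\le1\}$. Every $g$ equals $e^X$ for some $X$ with $|X|=|g|$. Since $X$ acts skew-symmetrically, (G1) gives
$$\|g-I\|_{\rm op}\le t,\qquad\|g-I-X\|_{\rm op}\le t^2/2.\tag2$$
A ball of radius $r\le1$ has Haar measure of order $r^D$. Hence, for $\lambda>0$ and $j\ge0$,
$$\int_{\mathcal N}t^je^{-\lambda t^2}dg\le C_jK^{-D}\lambda^{-(D+j)/2}.\tag3$$

We use three standard facts about Gaussian vectors. Let $Z\sim N(0,I_d)$.

*Divergence identity* [9, Section 1.3]. Let $\mathsf F(Z)$ be a matrix whose entries and their weak gradients are square integrable, and put $(\operatorname{div}\mathsf F)_i=\sum_j\partial_j\mathsf F_{ij}$. Then
$$\mathbb E\|\mathsf FZ-\operatorname{div}\mathsf F\|^2=\mathbb E\|\mathsf F\|_F^2+\mathbb E\sum_{i,j,l}\partial_l\mathsf F_{ij}\,\partial_j\mathsf F_{il}.\tag4$$

*Mehler's formula.* Let $f$ have polynomial growth and put $\Psi(x)=\mathbb Ef(x+\sqrt s\gamma)$. If $\xi,\xi'$ are jointly Gaussian with means $x,x'$, variances $s$ and covariance $A$, then
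$$\mathbb Ef(\xi)f(\xi')=\sum_{j\ge0}\frac{A^j}{j!}\Psi^{(j)}(x)\Psi^{(j)}(x').\tag5$$

*Concentration* [10]. For a measurable set $\mathcal A$, the probability that $Z$ is at distance at least $r$ from $\mathcal A$ is at most $e^{-r^2/4}/\mathbb P(Z\in\mathcal A)$.

**Proof of Proposition 4.** The ratio $W/(1+W)$ is within a factor two of $\min\{1,W\}$, and $W=e^{\sqrt s(\gamma-z)}$. Completing the square gives
$$\mathbb E\min\{1,W\}=\mathbb P(\gamma\ge z)+e^{s/2-z\sqrt s}\,\mathbb P(\gamma\ge\sqrt s-z).$$
The three cases are $z\ge\sqrt s$, $0\le z\le\sqrt s$ and $z\le0$. In each, apply $\mathbb P(\gamma\ge x)\asymp e^{-x^2/2}/(1+x)$ for $x\ge0$, together with $e^{-z^2/2}\le e^{s/2-z\sqrt s}=e^s/M_s$. Substituting $s=\alpha D\log K$ gives the exponent. ∎

Restricting (1) to $\gamma\ge z$ or to $\gamma\ge0$ gives, for $s\ge1$,
$$p(s)\ge\tfrac12\mathbb P(\gamma\ge z),\qquad p(s)\ge\tfrac14\min\{1,e^{s/2}/M_s\}\ge cK^{-D}.\tag6$$
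Moreover, for $1\le s\le s'$,
$$(s/s')^{D/2}p(s)\le p(s')\le(1+e^{s'-s})\,p(s).\tag7$$
To see this, write $p(s)=\mathbb E(1+M_sU_s)^{-1}$, where $U_s=e^{-\mathsf B_s-s/2}$ for a Brownian motion $\mathsf B$. The left inequality holds because $U$ is a martingale, $x\mapsto(1+M_sx)^{-1}$ is convex, and $M_{s'}/M_s=(s'/s)^{D/2}$. The right inequality follows from
$$(1+M_{s'}U_{s'})^{-1}\le(1+U_s/U_{s'})(1+M_sU_s)^{-1}$$
and independence of increments.

## Appendix B. Proof of Theorem 3(b)

Fix $\theta\in\Theta$ and put $s=\|\theta\|^2$ and $A(g)=\langle\theta,g\theta\rangle$. Define
$$\ell_g(y)=e^{\langle y,g\theta\rangle-s/2},\qquad\Lambda=\int\ell_g\,dg,\qquad\Lambda_{\mathcal N}=\int_{\mathcal N}\ell_g\,dg.$$
The function $\Lambda$ is invariant, and it is the density of one sample with respect to $N(0,I_d)$. The posterior law of the pose is $\mu_y(dg)=\ell_g(y)\,dg/\Lambda(y)$.

### B.1 Marking

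**Lemma 7.** If $s\ge s_0$ and $Y=\theta+Z$, then $\mathbb E\mu_Y(\mathcal N)\le Cp(s)$.

*Proof.* For any $c_1\in(0,1)$,
$$\mu_Y(\mathcal N)\le c_1^{-1}\min\{1,\Lambda_{\mathcal N}(Y)\}+\mathbf 1\{\Lambda(Y)<c_1\}.$$
We bound the expectation of each term.

*The marking probability.* Let $x=\langle Z,\theta\rangle\sim N(0,s)$ and $r=A(g)/s$. On $\mathcal N$, (G2) and (2) give $ct^2\le1-r\le1/2$. Given $x$, the variable $\langle Y,g\theta\rangle$ is $N((s+x)r,\,s(1-r^2))$. Therefore
$$\lambda(x):=\mathbb E[\Lambda_{\mathcal N}(Y)\mid x]=\int_{\mathcal N}e^{s/2+xr-s(1-r)^2/2}\,dg.$$
This function increases with $x$. For $x>0$, (3) gives
$$\lambda(x)\le Ce^{s/2+x}K^{-D}x^{-D/2}\le Ce^{s/2+y}/M_s,\qquad y=x+\tfrac D2\log_+(s/x).$$
For $x\ge\sqrt s$ and $s$ large, we have $dy/dx\ge1/2$ and $y^2-x^2\le Cs$. Changing variables from $x$ to $y$ in the $N(0,s)$ density thus costs only a constant factor. By Jensen's inequality and monotonicity,
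$$\mathbb E\min\{1,\Lambda_{\mathcal N}(Y)\}\le\mathbb E\big[\min\{1,\lambda(x)\}\mid x\ge\sqrt s\big]\le C\,\mathbb E\min\{1,W\}\le Cp(s).$$

*The lower tail.* A change of measure gives $\mathbb P(\Lambda(Y)<c_1)\le\mathbb P(\Lambda(Z)<c_1)$. We bound the latter by Talagrand's convexity argument for partition functions [11].

Let $z$ be as in Proposition 4. If $z\le1$, then $p(s)\ge c$ and there is nothing to prove. Assume $z>1$, which implies $s\le C\log(2K)$. Put
$$\tilde\ell_g=\ell_g\mathbf 1\{\ell_g\le e^{s/2}\},\qquad S=\int\tilde\ell_g\,dg,\qquad H=\int\tilde\ell_g\,g\theta\,dg,$$
all evaluated at $Z$. Then $\mathbb ES=1/2$ and $\mathbb E\tilde\ell_g\tilde\ell_h\le\min\{e^{A(g^{-1}h)},e^{s/2}\}$.

By (G3), $\int|A|\le CsK^{-D/m}$, and the set $\{|A|>1\}$ has measure at most $Cs^mK^{-D}$. Also
$$s^{m+1}e^{s/2}K^{-D}=s^{m+1+D/2}e^{-z\sqrt s}\le Ce^{-z}.$$
Splitting the double integrals at $|A|=1$ yields
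$$\mathbb ES^2\le C,\qquad\mathbb E\|H\|^2\le C\eta^2,\qquad\eta^2:=sK^{-D/m}+e^{-z}.$$
By the Paley–Zygmund and Markov inequalities, the set $\mathcal A=\{S\ge1/4,\ \|H\|\le C\eta\}$ has probability at least $c$. For $y_0\in\mathcal A$ and any $y$, Jensen's inequality gives
$$\Lambda(y)\ge\int\tilde\ell_g(y_0)\,e^{\langle y-y_0,g\theta\rangle}dg\ge\tfrac14e^{-C\eta\|y-y_0\|}.$$
Apply concentration at distance $1/\eta$. For a suitable constant $c_1$,
$$\mathbb P(\Lambda(Z)<c_1)\le Ce^{-1/(4\eta^2)}\le C\exp(-cK^{D/m}/s)+C\exp(-ce^z).$$
The first term is at most $CK^{-D}$ and the second is at most $C\,\mathbb P(\gamma\ge z)$. Both are at most $Cp(s)$ by (6). ∎

### B.2 Fisher information

**Lemma 8.** Suppose that (F2) holds and $s_0\le s\le d+1$. Then the Fisher information $I(\theta)$ of one sample satisfies $\operatorname{tr}(P_VI(\theta))\le Cd\,p(s)$.

*Proof.* Let $\bar g=\int g\,\mu_Y(dg)$. The score is $\bar g^\top Y-\theta$. It is an invariant function of $Y$, so we may take $Y=\theta+Z$. For $\mathsf F=P_V\bar g^\top$,
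$$\partial_l\mathsf F_{ij}=\int(P_Vg^\top)_{ij}\big((g-\bar g)\theta\big)_l\,\mu_Y(dg).$$
Hence $\operatorname{div}\mathsf F=P_V(I-\bar g^\top\bar g)\theta$ has norm at most $\sqrt s$. The last sum in (4) is at most $\big(\int\|(g-\bar g)\theta\|\,d\mu_Y\big)^2\le s$. Since also $\|\bar g^\top\theta-\theta\|\le2\sqrt s$, we obtain
$$\operatorname{tr}(P_VI(\theta))\le2\,\mathbb E\|\bar gP_V\|_F^2+20s.$$
By (6) and $d\ge c_0K^D$, we have $d\,p(s)\ge c\min\{d,e^{s/2}s^{-D/2}\}\ge cs$. It remains to bound the first term.

We smooth the posterior, as in Gallagher's lemma [12]. Let $\nu$ be uniform on $\{t\le1/2\}$ and let $\bar\nu=\int h\,\nu(dh)$. Then $\|\bar\nu-I\|_{\rm op}\le1/2$, and $\bar\nu$ commutes with $P_V$. The density $f$ of $\mu_Y*\nu$ satisfies
$$\int f^2\,dg\le CK^D\mu_Y^{\otimes2}\{g^{-1}h\in\mathcal N\}.$$
So (F2) gives
$$\|\bar gP_V\|_F^2\le4\|\bar g\bar\nu P_V\|_F^2\le Cd\,\mu_Y^{\otimes2}\{g^{-1}h\in\mathcal N\}.$$
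The right side is invariant in $Y$. When the pose is Haar distributed, two posterior draws have the same joint law as the true pose and one posterior draw. The expectation of the right side is therefore $Cd\,\mathbb E\mu_{\theta+Z}(\mathcal N)$, and Lemma 7 applies. ∎

### B.3 Conclusion

Let $p=p(s_*)$ and $\delta=(np)^{-1/2}$. By (F1), the derivative of $\tau\mapsto\theta_\tau$ is a contraction into $V$. Lemma 8 and (7) then show that the Fisher information $J(\tau)$ for $\tau$ has trace at most $Cdp$.

Give the coordinates of $\tau$ independent priors with density $\delta^{-1}\cos^2(\pi x/2\delta)$, each of Fisher information $\pi^2/\delta^2$. The multivariate van Trees inequality [13] states that every estimator satisfies
$$\mathbb E\|\hat\tau-\tau\|^2\ge\frac{q^2}{n\,\mathbb E\operatorname{tr}J(\tau)+q\pi^2/\delta^2}.$$
The right side is at least $cd/(np)$.

Given an estimator $\hat\theta$, let $\hat\tau$ minimize $\operatorname{dist}(\hat\theta,\theta_{\hat\tau})$. By (F1) and the triangle inequality, $c_0\|\hat\tau-\tau\|\le2\operatorname{dist}(\hat\theta,\theta_\tau)$. This proves Theorem 3(b). ∎

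## Appendix C. Proof of Theorem 3(a)

In C.1–C.3, $s\in[s_*,C_0^2s_*]$ is a fixed working value of the signal energy, and $p=p(s)$.

### C.1 The weight

Define
$$\ell(x)=e^{x-s/2},\qquad\bar M=\max\{M_s,e^{s/2}\},\qquad w=\min\{\ell,\bar M\},$$
$$\psi(x)=\mathbb Ew(x+\sqrt s\gamma),\qquad a=\psi'(s)/\psi(s).$$

**Lemma 9.** The following hold.

(i) $0\le\psi'\le\psi$, $\psi(x)\le e^x$, and $|\psi^{(j)}|\le C_j\psi$.

(ii) $c/\sqrt s\le a\le1$.

(iii) For $y\ge-1$, we have $\psi(s-y)\le e^{-ay}\psi(s)$ and $\psi'(s-y)\le Ca\,e^{-ay/2}\psi(s)$. For $0\le y\le1/a$, we have $\psi(s-y)\ge c\,\psi(s)$.

(iv) $\psi(s)\ge\frac12\max\{e^{s/2},\bar Mp\}$.

*Proof.* (i) The first two claims follow from $0\le w'\le w\le\ell$. Next, $\psi^{(j)}(x)/\psi(x)=s^{-j/2}\mathbb E_*\mathrm{He}_j(\gamma)$, where $\mathrm{He}_j$ is the Hermite polynomial and $\mathbb E_*$ tilts $N(0,1)$ by $w(x+\sqrt s\gamma)$. Since $w$ is nondecreasing and $w/\ell$ is nonincreasing, the tilted law lies stochastically between $N(0,1)$ and $N(\sqrt s,1)$. This gives the third claim.

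(ii) The upper bound is in (i). At $x=s$, the tilt divided by $\min\{e^\gamma,1\}$ is nondecreasing in $\gamma$, because $\bar M\ge e^{s/2}$. So $\mathbb E_*\gamma$ is at least the mean under the tilt $\min\{e^\gamma,1\}$, which is a positive absolute constant.

(iii) A Gaussian convolution of a log-concave function is log-concave, so $(\log\psi)''\le0$. Also $e^{x^2/2s}\psi(x)$ is a Laplace transform, so $(\log\psi)''\ge-1/s$. Thus $\psi(s-y)\le e^{-ay}\psi(s)$ and $(\log\psi)'(s-y)\le a+y_+/s$. The claims follow because $1/s\le Ca^2$.

(iv) The event $\gamma\ge0$ gives $\psi(s)\ge e^{s/2}/2$, which settles the case $\bar M=e^{s/2}$. Otherwise $\psi(s)=\bar M\,\mathbb E\min\{1,W\}\ge\bar Mp$. ∎

Let $\psi_0$ be the Taylor polynomial of $\psi$ at zero of degree $m$. Its coefficients are bounded by (i). The real polynomial $w_0(x)=\mathbb E\psi_0(x+i\sqrt s\gamma)$ satisfies
$$\mathbb Ew_0(x+\sqrt s\gamma)=\psi_0(x),\qquad|w_0(x)|+|w_0'(x)|\le C(|x|+\sqrt s)^m.$$
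Our weight is $\bar w=w-w_0$, whose Gaussian smoothing is $\bar\psi=\psi-\psi_0$. By Taylor's theorem,
$$|\bar\psi^{(j)}(x)|\le C|x|^{m+1-j}\psi(x_+),\qquad0\le j\le m+1.\tag8$$

Put $\omega=K^{-D}(as)^{-D/2}$ and $\kappa=\omega\psi(s)$. By Lemma 9, for any fixed $c,C>0$,
$$\kappa\ge p/2,\qquad s^CK^{-D}\big(1+\psi(s-cs)\big)=o(\kappa).\tag9$$

**The statistics.** Templates range over $\mathcal U=\{\sqrt s\,\theta/\|\theta\|:\theta\in\Theta\}$. For $u\in\mathcal U$, let $P_u$ be the projection orthogonal to $u$ and to all tangent vectors $Xu$. Define
$$F_u(y)=\int\bar w(\langle y,gu\rangle)\,dg,\qquad T_u(y)=P_u\int\bar w(\langle y,gu\rangle)\,g^{-1}y\,dg.$$
Both are invariant in $y$. We may therefore take $Y=\theta+Z$, where $\theta$ is a point of the true orbit closest to $u$. Write
$$v=\theta-u,\qquad\Delta=\|\theta\|^2-s,\qquad b=\langle v,u\rangle=\tfrac12(\Delta-\|v\|^2),$$
$$A(g)=\langle u,gu\rangle,\qquad B(g)=\langle\theta,gu\rangle.$$
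Until the end of C.3 we assume $|\Delta|\le1$.

By the choice of $\theta$, we have $\|\theta-gu\|\ge\max\{\|v\|,\|u-gu\|/2\}$. With (G2) this gives
$$A\le s-cs\min\{1,t^2\},\qquad B\le s+\tfrac12-\tfrac14\|v\|^2-cs\min\{1,t^2\}.\tag{10}$$
The same choice gives $\langle v,Xu\rangle=0$ for all $X$. So (2) and (G3) yield
$$|B-A-b|\le\tfrac12\|v\|\sqrt s\,t^2,\qquad\int\big(|A|^m+|B|^m\big)\,dg\le Cs^mK^{-D}.\tag{11}$$

### C.2 Second moments

**Lemma 10.** For every $u\in\mathcal U$, we have $\mathbb EF_u(Y)^2\le C\kappa^2/p$ and $\mathbb E\|T_u(Y)\|^2\le Cd\kappa^2/p$.

*Proof.* The process $\xi_g=\langle Y,gu\rangle$ has mean $B(g)$ and covariance $A(g^{-1}h)$. Split $G$ into $E_0=\{|B|\le1\}$ and $E_1=\{|B|>1\}$. For $f\in\{\bar w,\bar w'\}$, let $\rho(g,h)=\mathbb Ef(\xi_g)f(\xi_h)$. We claim that
$$\iint_{E_i\times E_i}|\rho|\le C\kappa^2/p,\qquad i=0,1.\tag{12}$$
In both cases $|f(x)|\le w(x)+C(|x|+\sqrt s)^m$.

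*The set $E_1$.* Its measure is at most $Cs^mK^{-D}$ by (11). Since $w^2\le\bar Mw$,
$$\|f(\xi_g)\|_2\le\sqrt{\bar M\psi(B(g))}+Cs^m.$$
By (10), Lemma 9(iii) and (3),
$$\int_{E_1}\sqrt{\psi(B)/\psi(s)}\,dg\le C\omega+Cs^mK^{-D}e^{-c\sqrt s}\le C\omega.$$
By Cauchy–Schwarz and (9), the double integral is at most $C\bar M\psi(s)\omega^2+C\kappa^2$. This is at most $C\kappa^2/p$ by Lemma 9(iv).

*Pairs in $E_0$ with $|A(g^{-1}h)|>1$.* These pairs have measure at most $Cs^mK^{-D}$. A Gaussian shift gives
$$\mathbb E\,\ell(\xi_g)w(\xi_h)=e^{B(g)}\psi\big(B(h)+A(g^{-1}h)\big)\le e^2\psi\big(A(g^{-1}h)\big).$$
The terms involving the polynomial part are at most $Cs^m$, by the same shift. So these pairs contribute at most $C\int_{|A|>1}\psi(A)\,dg+o(\kappa)$. By (10), (3) and (9), this is at most $C\kappa$.

*Pairs in $E_0$ with $|A(g^{-1}h)|\le1$.* Apply (5) with $\Psi=\bar\psi$ or $\Psi=\bar\psi'$. For $|x|\le1$ we have $\sum_j\Psi^{(j)}(x)^2/j!\le C$. Indeed, (5) at covariance one bounds the corresponding sum for $w$ or $w'$ by $\mathbb E\ell(\xi)\ell(\xi')=e^{2x+1}$, and $\psi_0$ has bounded coefficients.

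Use Cauchy–Schwarz for the terms $j\ge m$ and (8) for the terms $j<m$. This gives
$$|\rho(g,h)|\le C\big(|A(g^{-1}h)|^m+|B(g)|^m\big),$$
whose integral is $o(\kappa)$ by (11) and (9). Since $\kappa\le2\kappa^2/p$, claim (12) follows.

The bound for $F_u$ is now immediate. The part of $T_u$ that comes from $E_i$ is $\mathsf F\theta+\mathsf FZ$, where $\mathsf F=P_u\int_{E_i}\bar w(\xi_g)g^{-1}dg$. By (12),
$$\mathbb E\|\mathsf F\theta\|^2\le Cs\kappa^2/p,\qquad\mathbb E\|\mathsf F\|_F^2\le Cd\kappa^2/p.$$
Also $\operatorname{div}\mathsf F=P_uu\int_{E_i}\bar w'(\xi_g)\,dg=0$. The last term in (4) equals
$$\iint_{E_i\times E_i}\mathbb E\big[\bar w'(\xi_g)\bar w'(\xi_h)\big]\,\langle P_ug^{-1}hu,\,P_uh^{-1}gu\rangle\,dg\,dh,$$
which is at most $Cs\kappa^2/p$ by (12). Since $s\le Cd$, the lemma follows. ∎

### C.3 Means

Let $k_u=\int_{\mathcal N}\psi(A)\,dg$. Then $k_u\asymp\kappa$. The upper bound follows from (10) and (3). For the lower bound, restrict to $t^2\le1/(as)$, use $s-A\le st^2/2$, and apply Lemma 9(iii).

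The vector $\mathbb E[\bar w(\xi_g)g^{-1}Z]$ is a multiple of $u$, so $P_u$ removes it. Hence
$$\mathbb EF_u=\int\bar\psi(B)\,dg,\qquad\Gamma_u(\theta):=\mathbb ET_u=P_u\int\bar\psi(B)\,g^{-1}\theta\,dg.$$
The quantities $k_u$ and $\Gamma_u(u)$ depend only on the template.

**Lemma 11.**

(a) $\mathbb EF_u/k_u\ge e^{-|b|}-o(1)$. If $b\le0$, then also $\mathbb EF_u/k_u\le e^{ab}+o(1)$.

(b) If $a\|v\|^2\le1$, then
$$\Big\|\frac{\Gamma_u(\theta)-\Gamma_u(u)}{k_u}-v\Big\|\le\big(Ca\|v\|^2+o(1)\big)\|v\|+C|\Delta|.$$

*Proof.* On $\mathcal N$, each of $A$, $B$ and $A+b$ is at most $s+\frac12-cst^2$. So Lemma 9(iii) gives
$$\psi'\le Ca\,\psi(s)\,e^{-cast^2}\quad\text{between any two of these three values.}\tag{13}$$

(a) By (8)–(11), $\mathbb EF_u=\int_{\mathcal N}\psi(B)\,dg+o(\kappa)$.

If $\|v\|^2\ge s^{3/4}$, then (10) bounds the integral by $C\kappa e^{-a\|v\|^2/4}=o(\kappa)$. Also $e^{-|b|}=o(1)$, so both claims hold.

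Otherwise (11), (13) and (3) give
$$\int_{\mathcal N}|\psi(B)-\psi(A+b)|\,dg\le C\kappa\|v\|/\sqrt s=o(\kappa).$$
Now $\psi(A+b)\ge e^{-|b|}\psi(A)$ by Lemma 9(i). For $b\le0$, log-concavity and $A\le s$ give $\psi(A+b)\le e^{ab}\psi(A)$. This proves (a).

(b) We have
$$\Gamma_u(\theta)-\Gamma_u(u)=P_u\int\Big[\bar\psi(B)\,g^{-1}v+\big(\bar\psi(B)-\bar\psi(A)\big)g^{-1}u\Big]dg.$$
Note that $|B-A|\le\sqrt s\|v\|$ everywhere. By (8)–(11), the complement of $\mathcal N$ contributes $o(\kappa)\|v\|$. Replacing $\bar\psi$ by $\psi$ on $\mathcal N$ costs at most $Cs^CK^{-D}\|v\|=o(\kappa)\|v\|$.

By (2), $\|g^{-1}v-v\|\le t\|v\|$ and $\|P_ug^{-1}u\|\le\sqrt s\,t^2/2$. Combining these with (10), (11), (13) and (3),
$$\begin{aligned}
\int_{\mathcal N}\psi(B)\,\|g^{-1}v-v\|\,dg&\le C\kappa\,\|v\|/\sqrt{as},\\
\int_{\mathcal N}|\psi(B)-\psi(A)|\,dg&\le C\kappa\,\big(a|b|+\|v\|/\sqrt s\big),\\
\int_{\mathcal N}|\psi(B)-\psi(A)|\,\|P_ug^{-1}u\|\,dg&\le C\kappa\,\big(|b|/\sqrt s+\|v\|/(as)\big).
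\end{aligned}$$
Also $\|P_uv-v\|=|b|/\sqrt s$. Since $as\ge c\sqrt s$ and $\|v\|\le a^{-1/2}\le Cs^{1/4}$, the norm in (b) is at most
$$o(1)\|v\|+Ca|b|\,\|v\|+C|b|/\sqrt s.$$
Finally, substitute $|b|\le(|\Delta|+\|v\|^2)/2$ and use $a\|v\|\le1$. ∎

### C.4 The estimator

We choose a small constant $\epsilon\le1/3$ first, then $s_0$ large, and then the constant in the sample-size condition large. Split the sample into three equal parts.

**Energy.** On the first part, average $\|Y_i\|^2-d$ and clip the result to $[s_*,C_0^2s_*]$. Call it $s$. By (7), $p=p(s)\ge c\,p(s_*)$. The variance and the Bernstein bound for a noncentral chi-square variable, with $\|\theta\|^2\le Cd$, give
$$\mathbb E\Delta^2\le Cd/n,\qquad\mathbb P(|\Delta|>\epsilon^2/100)\le2e^{-cn/d}.$$
Condition on this part and assume $|\Delta|\le\epsilon^2/100$. The point $\theta^\circ=\sqrt s\,\theta/\|\theta\|$ lies in $\mathcal U$ and satisfies $\|\theta^\circ-\theta\|\le|\Delta|$. Put $r_0=\epsilon/\sqrt a$, so that $r_0\ge\epsilon$.

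**Search.** Take an $\epsilon/8$-net of $\mathcal U$ with at most $(1+16\sqrt s/\epsilon)^d$ points. Cut the second part of the sample into blocks of size $\lceil C\epsilon^{-4}/p\rceil$. For each net point $u$, compute the median of the block averages of $F_u/k_u$. Let $u_0$ maximize this median.

By Lemma 10 and Chebyshev's inequality, each block average is within $\epsilon^2/20$ of its mean with probability at least $3/4$. By Hoeffding's inequality and a union bound, all the medians have this accuracy except with probability $e^{Cd\log s-cnp}\le e^{-cnp/2}$. On that event we compare two kinds of net points using Lemma 11(a).

- Some net point has $\|v\|\le\epsilon/5$, hence $|b|\le\epsilon^2/40$. Its mean is at least $1-\epsilon^2/40-o(1)$.
- Any point with $\operatorname{dist}(u,\theta^\circ)>r_0$ has $\|v\|\ge0.9r_0$, hence $ab\le-0.4\epsilon^2$. Its mean is at most $1-\epsilon^2/4+o(1)$.

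Therefore $\operatorname{dist}(u_0,\theta^\circ)\le r_0$. Condition on this as well.

**Refinement.** Let $\mathcal U_0=\{u\in\mathcal U:\operatorname{dist}(u,u_0)\le r_0\}$. This set contains the orbit of $\theta^\circ$. Each of its points has $\|v\|\le3r_0$, so $a\|v\|^2\le9\epsilon^2$.

Cut the third part of the sample into batches of sizes $1,2,4,\dots,2^{J-1}$, with $2^J\asymp n$. At step $j$, put $u=u_{j-1}$, let $\bar T$ be the average of $T_u$ over batch $j$, and set
$$\tilde u=u+\frac{\bar T-\Gamma_u(u)}{k_u},\qquad u_j=\text{a point of }\mathcal U_0\text{ closest to }\tilde u.$$
The output is $u_J$.

With $\theta$ aligned to $u$, we have $\|u_j-\theta^\circ\|\le2\|\tilde u-\theta^\circ\|$. Hence $\operatorname{dist}(u_j,\theta)\le2\|\tilde u-\theta\|+3|\Delta|$. Lemma 11(b) bounds the bias of $\tilde u$ by $(C\epsilon^2+o(1))\|v\|+C|\Delta|$, and Lemma 10 bounds its variance by $Cd/(2^jp)$. For $\epsilon$ small and $s_0$ large,
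$$\mathbb E\operatorname{dist}(u_j,\theta)^2\le\tfrac14\,\mathbb E\operatorname{dist}(u_{j-1},\theta)^2+C\Delta^2+\frac{Cd}{2^jp}.$$
Iterating this, and using $r_0^2\le C\sqrt s\le Cd$, gives
$$\mathbb E\operatorname{dist}(u_J,\theta)^2\le C\Delta^2+\frac{Cd}{np}.$$

**Exceptional events.** The output always lies in $\mathcal U$, so its loss is at most $Cs_*$. The two excluded events therefore add at most
$$Cs_*\big(e^{-cn/d}+e^{-cn\,p(s_*)}\big)$$
to the risk. When $n\,p(s_*)\ge Cd\log s_*$, this is $O\big(d/(n\,p(s_*))\big)$. Together with $\mathbb E\Delta^2\le Cd/n$, this proves Theorem 3(a). ∎

## Appendix D. Proofs of Theorems 5 and 6

We verify Definitions 1 and 2 with $\delta=\sigma/\sqrt{n\,p(s_*)}$. Two facts are used in both cases.

First, for $|\varphi|\le\pi$ and every integer $H\ge1$,
$$\sum_{k=1}^H(1-\cos k\varphi)\ge cH\min\{1,H^2\varphi^2\}.\tag{14}$$
If $H|\varphi|\le\pi$, this follows from $1-\cos x\ge2x^2/\pi^2$. Otherwise the Dirichlet kernel formula gives $\sum_k\cos k\varphi\le\pi/(2|\varphi|)\le H/2$.

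Second, suppose that the common component $\theta_\perp$ of the $\theta_\tau$ in $V^\perp$ satisfies
$$\|\theta_\perp-g\theta_\perp\|\ge c\,\|\theta_\tau\|\min\{1,K|g|\}\quad\text{for all }g\text{ and }\tau.\tag{15}$$
Then (2) gives $\|\theta_\tau-g\theta_{\tau'}\|\ge\|\theta_\perp-g\theta_\perp\|\ge c\|\theta_{\tau'}-g\theta_{\tau'}\|$. By the triangle inequality, $\operatorname{dist}(\theta_\tau,\theta_{\tau'})\ge c\|\theta_\tau-\theta_{\tau'}\|$.

**Proof of Theorem 5.** *Regularity.* Condition (G1) is immediate. On $\Theta_\beta$ we have $\|\theta\|^2\asymp K^{1-2\beta}$ and $|\theta_k|^2\ge c\|\theta\|^2/K$, so (14) gives (G2).

Choose $m\ge2$ such that $m'=m/(m-1)$ satisfies $2\beta m'<1$. By the Hausdorff–Young inequality,
$$\Big(\int|\langle\theta,gu\rangle|^mdg\Big)^{1/m}\le\Big(\sum_k|\theta_ku_k|^{m'}\Big)^{1/m'}\le CK^{1-2\beta-1/m}.$$
This gives (G3).

*Richness.* Let $V$ consist of the frequencies $k>K/2$. Then (F2) is Bessel's inequality. Put $r_k=\underline c\,k^{-\beta}$, and let $\theta_\tau$ have coefficients $r_k$ for $k\le K/2$ and $r_ke^{i\tau_k/r_k}$ for $k>K/2$. These signals have energy exactly $\sigma^2s_*$.

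The sample-size condition implies $\delta\le r_K$, so
$$\tfrac2\pi\|\tau-\tau'\|\le\|\theta_\tau-\theta_{\tau'}\|\le\|\tau-\tau'\|.$$
Inequality (14) with $H=\lfloor K/2\rfloor$ gives (15), and hence (F1). Theorem 3 now applies. ∎

**Proof of Theorem 6.** *Regularity.* Let $|g|$ be the rotation angle. The Wigner matrix of degree $j$ has eigenvalues $e^{ik|g|}$ for $|k|\le j$, which gives (G1). On $\Theta$ we have $\|\theta\|^2\asymp K^2$, and
$$\|\theta-g\theta\|^2\ge2\underline c^2\sum_{j=1}^K\sum_{|k|\le j}(1-\cos k|g|)\ge cK^2\min\{1,K^2|g|^2\}$$
by (14). This is (G2). Schur orthogonality gives
$$\int\langle\theta,gu\rangle^2dg=\sum_{j=1}^K\frac{\|u_j\theta_j^\top\|_F^2}{2j+1}\le K\bar c^4,$$
which is (G3) with $m=2$ and $D=3$.

*Richness.* Let $\theta_\tau$ have blocks $[\,\underline c\,I_{2j+1}\ \ E_j\,]$. Here $E_j=0$ for $j\le K/2$, and the entries of the other $E_j$ are the coordinates of $\tau$. These entries span an invariant subspace $V$ of dimension $q\ge d/4$.

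By the Peter–Weyl theorem,
$$\Big\|\int f(g)\,gP_V\,dg\Big\|_F^2\le\frac LK\int f^2\,dg.$$
Since $1\le L/K\le d/K^3$, (F2) holds.

The sample-size condition gives $\|E_j\|_F^2\le3KL\delta^2\le\bar c^2-\underline c^2$ and $q\delta^2\le\sigma^2$. So $\theta_\tau\in\Theta$, and its energy is at most $\sigma^2(s_*+1)$. The map $\tau\mapsto\theta_\tau$ is an isometry. Its value at $\tau=0$ is $\theta_\perp$, so (G2) gives (15), and hence (F1). Theorem 3 now applies. ∎
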